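# Dual Learning with Many Languages: Exact Limits and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual learning extracts translators from monolingual text, and multi-step dual learning adds auxiliary languages. We determine how much any method can learn from such data in a sparse random-graph model of $k$ languages, for every $k$. One finite-dimensional formula gives the entropy of the data, the optimal list accuracy of semi-supervised translation, and the sharp threshold for translation without parallel data. In particular, we find the threshold for partially aligning $k$ sparse correlated Erdős–Rényi graphs. It lies strictly above the value conjectured by Vassaux and Massoulié, for every $k\ge3$ and every correlation. It also lies strictly below the two-language threshold, so there is always a regime in which every two-language method fails and a third language makes translation possible.

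## 1 INTRODUCTION

Translators between languages constrain each other. A word carried to another language and back should return unchanged, and so should a word carried around a longer cycle. Dual learning (He et al., 2016) uses the first constraint to learn from monolingual text. Multi-step dual learning (Zhao et al., 2020) uses the second.

Consistent translators can still be wrong, which is known as the alignment problem (Galanti et al., 2018). Zhao et al. express the accuracy of both methods through the probabilities that training repairs an error or hides it. These probabilities are inputs to their analysis, so two questions remain:

- *How much of a translator do the data determine?*
- *When do auxiliary languages achieve something that no two-language method can?*

### 1.1 OUR CONTRIBUTIONS

We answer both questions in a model where each corpus is a random part of a common graph of facts, written in its own vocabulary.

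**Exact limits.** We compute the entropy of the data to leading order (Theorem 1) and the fraction of words whose translation can be narrowed to a list of $n^\alpha$ out of $n$ words (Theorem 2). The fraction is the same for every $0<\alpha<1$.

**The sharp threshold.** Theorem 3 says when a positive fraction of the words can be translated exactly without parallel data. Suppose that the common graph is $G(n,\lambda/n)$ and that each language keeps each edge with probability $s\in(0,1)$. Theorem 4 identifies the threshold $\lambda_k(s)$ and shows that
$$\frac1{s\,(1-(1-s)^{k-1})}<\lambda_k(s)<\frac1{s^2}=\lambda_2(s)\qquad(k\ge3).$$
The left side is the conjectured threshold.

### 1.2 RELATED WORK

Goldwasser et al. (2023) proposed random knowledge graphs as a model of unsupervised translation. Our model is in that spirit and contains the correlated Erdős–Rényi model of Pedarsani and Grossglauser (2011).

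For two sparse graphs, the threshold $\lambda s^2=1$ is due to Ganassali et al. (2021) and Ding and Du (2023). Ameen and Hajek (2024) treat exact matching of several graphs. Wee et al. (2026) and Wang and Hu (2026) show that extra views help in matching Gaussian features.

The closest work is Vassaux and Massoulié (2025). They prove that partial alignment of $k$ sparse graphs is impossible when $\lambda s(1-(1-s)^{k-1})<1$. Their Conjecture 1 states that it is possible when this quantity exceeds 1. They note that the cycle decompositions used for two graphs break down for three.

Our proof avoids cycle decompositions by rounding posterior entropies to partial dictionaries. It uses the following known ideas:

- the principal sequence of partitions (Narayanan, 1991; Chan et al., 2016);
- the cavity scheme of Aizenman et al. (2003) with pinning (Montanari, 2008), as in the rank formula of Coja-Oghlan et al. (2020);
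- local approximation of a convex problem (Anantharam and Salez, 2016);
- the area argument of Méasson et al. (2008);
- multiplicative weights (Littlestone and Warmuth, 1994).

## 2 PRELIMINARIES

Fix $k\ge2$. There are $n$ *concepts* and $k$ vocabularies $S_1,\dots,S_k$ of size $n$. Independent uniform bijections $\pi_i:[n]\to S_i$ name the concepts. The oracle translator is $T^*_{ij}=\pi_j\pi_i^{-1}$. For $A\subseteq[k]$, write $\pi_A(u)=(\pi_i(u))_{i\in A}$.

**Monolingual data.** For each nonempty $A\subseteq[k]$ there are $\mathrm{Poi}(c_An/2)$ *edges of type $A$*. Each is a pair $(u,v)$ of independent uniform concepts. The corpus $G_i$ is the undirected multigraph on $S_i$ containing a *copy* $\{\pi_i(u),\pi_i(v)\}$ of each edge whose type contains $i$. Edge types are hidden.

**Parallel data.** For each $A$ with $|A|\ge2$ there are $\mathrm{Poi}(\theta_An)$ *seeds of type $A$*. Each picks a uniform concept $u$ and reveals $(A,\pi_A(u))$.

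Let $U$ be the hidden edges and seeds, and let $D$ be the observed corpora and seeds. The rates $c_A,\theta_A\ge0$ are known and fixed as $n\to\infty$. Let $\mathrm{acc}_n(L)$ be the largest expected fraction of $x\in S_1$ for which $T^*_{12}(x)$ lies in a list of at most $L$ words computed from $D$ and $x$. We write "whp" for "with probability tending to one".

**The formula.** For partitions of $[k]$, $P\le Q$ means that $Q$ is coarser, and $\vee,\wedge$ denote join and meet. We write $i\sim j$, and say that $i,j$ are *linked*, if they share a block. The partition $P^A$ agrees with $P$ inside $A$ and has singletons elsewhere. Let $b_A(P)$ count the blocks meeting $A$, and put $b=b_{[k]}$.

Given a law $\mu$ on partitions, let $F(\mu)$ be the law of the join $J$ of the following independent partitions, over all $A$:

- $\mathrm{Poi}(c_A)$ partitions $P^A$, each with $P\sim\mu$;
- $\mathrm{Poi}(\theta_A)$ copies of the partition whose only nonsingleton block is $A$.

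Thus a concept inherits links from its neighbors, and the join composes links through other languages. For independent $P,P'\sim\mu$, define
$$\Phi(\mu)=k-\mathbb E\,b(P)+\frac12\sum_Ac_A\,\mathbb E\,b_A(P^A\vee P'^A).\tag1$$
The map $F$ is continuous, so its fixed points form a nonempty compact set. Let $\mathcal M$ be the set of fixed points minimizing $\Phi$, and put
$$h=\min_{F(\mu)=\mu}\Phi(\mu),\qquad q_{ij}=\max_{\mu\in\mathcal M}\mu(i\sim j).\tag2$$

*Table 1: Notations*

| Symbol | Meaning |
|---|---|
| $c_A,\ \theta_A$ | rates of edges and seeds of type $A$ |
| $U,\ D$ | hidden structure and observed data |
| $b_A(P)$ | number of blocks of $P$ meeting $A$ |
| $h$ | limit of $H(D)/(n\log n)$ |
| $q_{12}$ | limiting list accuracy from $S_1$ to $S_2$ |

We use two standard facts. First, the empirical law of bounded neighborhoods in $U$ converges in probability to that of the corresponding Poisson Galton–Watson tree. Second, Mecke's formula says that an expected sum over the points of a Poisson process equals the mean number of points times the expected summand at one independently added point.

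## 3 THEORETICAL STUDY OF DUAL LEARNING

A *partial dictionary* $P=(P_u)$ assigns a partition of $[k]$ to every concept. It induces a partition $\Pi(P)$ of all $kn$ words, in which $\pi_i(u)$ and $\pi_j(u)$ share a class when $i\sim j$ in $P_u$. Define
$$\mathrm{Cost}_U(P)=\sum_u\big(k-b(P_u)\big)+\sum_{\text{edges }(u,v,A)}b_A(P_u\wedge P_v)+\sum_{\text{seeds }(u,A)}\big(b_A(P_u)-1\big),$$
and let $\mathrm{OPT}$ be its minimum. This will be the length, in units of $\log n$, of a description of $D$ that uses $P$.

Call $P$ *closed* if $P_u^A=P_v^A$ on every edge and $b_A(P_u)=1$ on every seed. Any violation can be reduced by merging two blocks at one concept. This adds 1 to the first sum, removes at least 1 from the violated term, and raises no other term. Hence every $P$ lies below a closed partial dictionary of no greater cost.

### 3.1 ROUNDING

A *unit polymatroid* is a monotone submodular function $r$ on subsets of $[k]$ with $r(\emptyset)=0$ and all $r(\{i\})=1$. Averages of the functions $B\mapsto b_B(P)$ are examples. For any set function $r$ and $\gamma\in[0,1]$, let $R_\gamma(r)$ be a partition $P$ minimizing $\sum_{B\in P}(r(B)-\gamma)$, with ties broken in a fixed order.

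**Lemma 1.** *Let $r,r'$ be unit polymatroids that agree on the subsets of $A\ne\emptyset$. Then*
$$\int_0^1b(R_\gamma(r))\,d\gamma=r([k]),\qquad\int_0^1b_A\big(R_\gamma(r)\wedge R_\gamma(r')\big)\,d\gamma\le r(A).$$
*For all but finitely many $\gamma$, the minimizer is unique, and it links $i,j$ whenever $r(\{i,j\})<2-\gamma$.*

*Proof.* Let $f_A(\gamma)$ be the same minimum over partitions of $A$. It is concave and piecewise linear, with $f_A(0)=r(A)$ and $f_A(1)=0$. Where it is differentiable, every minimizer has $-f_A'(\gamma)$ blocks. So the number of blocks integrates to $r(A)$.

Suppose $f_{[k]}$ is differentiable at $\gamma$. Let $B$ be a block of a minimizer for $A$, and let $C_1,\dots,C_m$ be the blocks meeting $B$ in a minimizer for $[k]$. Then
$$\sum_tr(C_t)-r\Big(\bigcup_tC_t\Big)\ \ge\ \sum_tr(C_t\cap B)-r(B)\ \ge\ (m-1)\gamma .$$
The first inequality follows from submodularity by adding the elements outside $B$ one at a time. The second holds because splitting $B$ does not improve its partition. Merging the $C_t$ therefore gives another minimizer, which forces $m=1$.

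Taking $A=[k]$ proves uniqueness, and taking $A=\{i,j\}$ proves the last claim. In general, a minimizer for $A$ refines both $R_\gamma(r)$ and $R_\gamma(r')$ on $A$, which gives the inequality. ∎

Call a random family $(r_u)$ of set functions with values in $[0,k+1]$ *almost consistent* if, for every $\delta>0$, the expected number of each of the following is $o(n)$:

- concepts with $r_u$ at distance more than $\delta$ from the unit polymatroids;
- edges $(u,v,A)$ with $|r_u(B)-r_v(B)|>\delta$ for some $B\subseteq A$;
- seeds $(u,A)$ with $r_u(A)>1+\delta$.

By uniqueness, the integrals in Lemma 1 are continuous in $(r,r')$ at unit polymatroids. Compactness then shows that $P^\gamma_u=R_\gamma(r_u)$ satisfies
$$\mathbb E\int_0^1\mathrm{Cost}_U(P^\gamma)\,d\gamma\le\mathbb E\Big[\sum_u\big(k-r_u([k])\big)+\sum_{(u,v,A)}r_u(A)\Big]+o(n).\tag3$$
For an exactly consistent family, (3) holds without expectations or error term.

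**Lemma 2.** *There is a unique coarsest minimizer $P^*(U)$ of the cost. It is closed, and it can only become coarser when edges or seeds are added.*

*Proof.* Let $U\subseteq U'$. Let $P$ be a minimizer for $U$ and $Q$ a maximal minimizer for $U'$. Maximality makes $Q$ closed. It suffices to prove $P\le Q$, and we may assume that $P$ is closed for $U$.

Round $r_u(B)=\frac12(b_B(P_u)+b_B(Q_u))$ to obtain $P^\gamma$. By (3),
$$\int_0^1\mathrm{Cost}_U(P^\gamma)\,d\gamma\le\tfrac12\big(\mathrm{Cost}_U(P)+\mathrm{Cost}_U(Q)\big).$$
The integrand is at least $\mathrm{Cost}_U(P)$. So some nonexceptional $\gamma<1/2$ has $\mathrm{Cost}_U(P^\gamma)\le\mathrm{Cost}_U(Q)$, and Lemma 1 gives $P^\gamma\ge P\vee Q$. The extra terms of $U'$ do not increase under coarsening. Hence $P^\gamma$ is a minimizer for $U'$, and $Q=P^\gamma\ge P$. ∎

### 3.2 THE CHEAPEST PARTIAL DICTIONARY

In the *$\varepsilon$-pinned model*, we raise $\theta_{[k]}$ by a uniform $t\in[0,\varepsilon]$ and reveal $t$. This raises $\mathbb E\,\mathrm{OPT}$ by between $0$ and $k\varepsilon n$. The number $N$ of seeds of type $[k]$ now satisfies $\Pr(N=m)\le1/(\varepsilon n)$. So for every monotone sequence $a_m\in[0,M]$,
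$$\mathbb E|a_{N+d}-a_N|\le\frac{dM}{\varepsilon n}.\tag4$$
Let $\nu$ be the empirical law of the partitions $P^*_u(U)$.

**Lemma 3.**

*(a) $\mathbb E\,\mathrm{OPT}=hn+o(n)$.*

*(b) In the pinned model, the distance from $\nu$ to $\mathcal M$ tends to zero in probability as $n\to\infty$ and then $\varepsilon\to0$.*

*(c) There is a random partial dictionary of expected cost $hn+o(n)$ that links 1 and 2 on a set $\Lambda$ of concepts with $|\Lambda|\ge(q_{12}-o(1))n$ whp. The set $\Lambda$ depends only on the seeds and on the edges with $|A|\ge2$.*

*Proof.* **Step 1: upper bound.** Fix $\mu\in\mathcal M$ with $\mu(1\sim2)=q_{12}$. Form the depth-$\ell$ neighborhood of $u$, ignoring edges with $|A|=1$. If it is a tree, put independent partitions of law $\mu$ at depth $\ell$ and apply the join rule defining $F$ toward the root. Let $r_u(B)$ be the conditional mean of $b_B$ at the root. If it is not a tree, put $r_u(B)=|B|$.

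On the Galton–Watson tree, the conditional law of the root partition is a bounded martingale in $\ell$, because $F(\mu)=\mu$. It therefore converges. Deleting an edge $(u,v,A)$ leaves two independent trees. The partition computed at $u$, restricted to $A$, is the join of their restricted outputs at depths $\ell$ and $\ell-1$. At $v$ the depths are exchanged.

Hence $(r_u)$ is almost consistent when $\ell\to\infty$ slowly. The right side of (3) is $n\Phi(\mu)+o(n)$, so $\mathbb E\,\mathrm{OPT}\le hn+o(n)$.

**Step 2: the optimum obeys the join rule.** Work in the pinned model. Delete a concept $w$, with its edges and seeds, to get $U'$. Whp $w$ has no loop. Its edges have types $A_1,\dots,A_d$ and independent uniform endpoints $v_1,\dots,v_d$. Put $P=P^*(U')$ and $Q=P^*(U)$. Let $J$ be the join of the $P_{v_j}^{A_j}$ and the seeds at $w$. We claim that $Q_w=J$ whp.

By Lemma 2, $Q\ge P$ off $w$. Let $W=\{u\ne w:Q_u\ne P_u\}$. Adding seeds of type $[k]$ at $w,v_1,\dots,v_d$ coarsens $Q$ and forces a single block at these concepts. Off $w$, the result equals the optimum for $U'$ with such seeds at $v_1,\dots,v_d$. Applying (4) in $U'$ to the mean of $\sum_u(k-b(P^*_u))$ gives $\mathbb E[|W|\mid d]\le dk/\varepsilon$.

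Every connected component of $W$ contains some $v_j$. Otherwise, changing $P$ to $Q$ on that component would alter the cost by the same amount in $U'$ and in $U$. This amount is positive by maximality of $P$ and nonpositive by optimality of $Q$.

Since $|W|$ is tight, whp each component is a tree containing exactly one $v_j$. Root it there. Both $P$ and $Q$ are closed, so edges leaving $W$ in $U'$ keep their cost. A tree edge with child $v$ saves $b_A(P_v)-b_A(Q_v)$. This is at most the increase $b(P_v)-b(Q_v)$ at $v$. Therefore
$$\mathrm{Cost}_{U'}(Q)-\mathrm{Cost}_{U'}(P)\ge\sum_j\big(b_{A_j}(P_{v_j})-b_{A_j}(Q_{v_j})\big).$$
Adding the terms at $w$ gives
$$\mathrm{Cost}_U(Q)\ge\mathrm{Cost}_{U'}(P)+\sum_jb_{A_j}(P_{v_j})+k-b(Q_w).$$
Extending $P$ by $J$ at $w$ costs exactly the right side with $J$ in place of $Q_w$. Thus $b(Q_w)\ge b(J)$. Closedness gives $Q_w\ge J$, which proves the claim.

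**Step 3: lower bound.** Let $F_t$ be the map for the pinned rates, and let $\nu'$ be the empirical law of $P$. By Step 2, $\nu-\nu'\to0$ in probability, and the law of $Q_w$ given $(U',t)$ is asymptotically $F_t(\nu')$. By symmetry of the concepts, for each partition $R$ and continuous $\psi$,
$$\mathbb E[\psi(t,\nu)\nu(R)]=\mathbb E[\psi(t,\nu)\mathbf 1\{Q_w=R\}]=\mathbb E[\psi(t,\nu)F_t(\nu)(R)]+o(1).$$
Taking $\psi=\nu(R)-F_t(\nu)(R)$ gives $F_t(\nu)-\nu\to0$ in probability. Closedness and Mecke's formula now give
$$\frac{\mathbb E\,\mathrm{OPT}}n=\mathbb E\Big[k-b(J)+\frac12\sum_jb_{A_j}(J)\Big]+o(1)=\mathbb E\,\Phi(\nu)+o(1).$$
Let $n\to\infty$ and then $\varepsilon\to0$. Every limit law of $\nu$ is carried by fixed points of $F$. Its mean of $\Phi$ is at most $h$ by Step 1. This proves (a) and (b).

**Step 4: part (c).** In Step 1, take $\gamma$ uniform on $(0,\gamma_0)$. Since $\mathrm{Cost}-\mathrm{OPT}\ge0$, its expectation is $o(n)/\gamma_0$. Put $\Lambda=\{u:2-r_u(\{1,2\})>\gamma_0\}$. Lemma 1 links 1 and 2 on $\Lambda$. The numbers $2-r_u(\{1,2\})$ lie in $[0,1]$, and their average tends to $q_{12}$ in probability. Letting $\gamma_0\to0$ slowly proves (c). ∎

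**Lemma 4.**

*(a) The function $h$ is Lipschitz in the rates. Each $q_{ij}$ is upper semicontinuous and nondecreasing in every rate. The right derivative of $h$ in $\theta_{ij}$ is $1-q_{ij}$.*

*(b) Raising $c_{ij}$ by $\eta$ raises $h$ by at most $\eta(1-q_{ij}^2/2)$.*

*(c) One $\mu\in\mathcal M$ attains all the maxima in (2).*

*Proof.* An added edge or seed changes $\mathrm{OPT}$ by at most $k$, so $h$ is Lipschitz. Limits of minimizers are therefore minimizers, which gives semicontinuity.

Keep the dictionary of Lemma 3(c) and add independent edges or seeds. This proves (b). It also shows that raising $\theta_{ij}$ by $\eta$ raises $h$ by an amount $\Delta\le\eta(1-q_{ij})$.

A new seed of type $\{i,j\}$ at $u$ raises $\mathrm{OPT}$ by 0 if $P_u^*$ links $i,j$, and by 1 otherwise. Hence
$$\partial_{\theta_{ij}}\mathbb E\,\mathrm{OPT}/n=1-\mathbb E\,\nu(i\sim j).\tag5$$
Integrate (5) in the pinned model. Lemma 3(b) and Fatou's lemma give $\Delta\ge\int_0^\eta(1-q_{ij}(\theta_{ij}+x))\,dx$. Semicontinuity now identifies the right derivative. By Lemma 2, (5) is nonincreasing in all rates, so $q_{ij}$ is nondecreasing.

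For (c), raise every $\theta_{ij}$ by $\eta$. Monotonicity, (5) and the upper bound on $\Delta$ give $\mathbb E\,\nu(i\sim j)\ge q_{ij}-o(1)$ for all pairs. By Lemma 3(b), some minimizer at the raised rates has $\sum_{i<j}\mu(i\sim j)\ge\sum_{i<j}q_{ij}$. Let $\eta\to0$. ∎

### 3.3 THE ENTROPY OF THE DATA

**Theorem 1.** *For all rates, $H(D)=(h+o(1))\,n\log n$. Moreover, every random partial dictionary $P$ of expected cost $hn+o(n)$ satisfies $H(\Pi(P)\mid D)=o(n\log n)$.*

*Proof.* **Step 1: upper bound.** For $a\ge1$, the logarithm of the number of $m$-element multisets in a set of size $Kn^a$ is at most $m(a-1)\log n+m+Kn$. Use this bound to describe three things:

1. the classes of $\Pi(P)$, a class with language set $B$ being a tuple of $a=|B|$ words;
2. for each edge and each block of $P_u\wedge P_v$ inside its type, that block and the $a=2$ classes it joins;
3. for each seed, its type and the $a=b_A(P_u)$ classes it meets.

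These determine $D$ and $\Pi(P)$. Thus
$$H(D,\Pi(P))\le\mathbb E\,\mathrm{Cost}_U(P)\cdot\log n+O(n).$$
Both claims will follow from the matching lower bound on $H(D)$.

Pinning adds at most $k\varepsilon n\log n+O(n)$ to the entropy. It therefore suffices to prove the lower bound for the pinned data $D_n$, for each fixed $\varepsilon$. All entropies below are conditional on $t$.

**Step 2: near independence.** Let $X,X_1,X_2,\dots$ be the tuples $\pi_{[k]}(u)$ of independent uniform concepts. Let $a_m$ be the entropy of $X$ given data containing exactly $m$ seeds of type $[k]$. This sequence is nonincreasing and lies in $[0,k\log n]$. By the chain rule and (4),
$$\sum_{j\le d}H(X_j\mid D_n)-H(X_1,\dots,X_d\mid D_n)\le\frac{d^2k\log n}{\varepsilon n}.\tag6$$
By data processing, (6) persists when each $X_j$ is restricted to a set of languages.

**Step 3: adding a concept.** Delete from $D_{n+1}$ the words $X$ of a uniform concept, with their edges and seeds, and renumber the remaining words in order. The result $D'$ is independent of $X$. It follows the $n$-concept model with rates $c_A'=c_An/(n+1)$. Let $\zeta_A$ be the entropy of $\pi_A(u)$ given $D'$, for a uniform concept $u$ of that model.

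Apart from loops, the deleted concept has $\mathrm{Poi}(c'_A)$ edges of type $A$, with independent uniform endpoints $v_j$. Given the types $A_1,\dots,A_d$, the pair $(D_{n+1},X)$ determines $D'$. It also determines the list $(\pi_{A_j}(v_j))_j$ up to $d^{kd}$ possibilities. Using (6) for $D'$, we obtain
$$H(D_{n+1})+H(X\mid D_{n+1})\ge H(D')+k\log(n+1)+\sum_Ac'_A\zeta_A-O(1).$$

We can also obtain $D_n$ from $D'$ by adding $\mathrm{Poi}(c'_A/2)$ edges of each type $A$. Let $L$ list their triples $(A,\pi_A(u),\pi_A(v))$ in random order. The pairs $(D_n,L)$ and $(D',L)$ determine each other, so
$$H(D_n)+H(L\mid D_n)\le H(D')+\sum_Ac'_A\zeta_A+O(1).$$
Subtracting cancels the unknown $\zeta_A$. Summing over the number of concepts gives
$$H(D_n)\ge\sum_{m<n}\big[k\log m-H(X\mid D_m)+H(L\mid D_m)\big]-O(n).\tag7$$

**Step 4: the posterior is almost consistent.** Let $p_B$ be the law of $X_B$ given $(D_n,t)$, and set
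$$r_u(B)=\min\{k+1,\ -\log_np_B(\pi_B(u))\}.$$
These functions are monotone. They equal 1 on singletons and on the type of any seed at $u$. At a uniform concept,
$$\mathbb E\frac{p_B\,p_{B'}}{p_{B\cup B'}\,p_{B\cap B'}}\le1.$$
So each submodular inequality fails by more than $\delta$ with probability at most $n^{-\delta}$ before truncation. Also $\Pr(-\log_np_B(X_B)>k+x)\le n^{-x}$, so truncation is negligible in probability and in mean.

To check the edges, draw a tuple from $p_B$ and move each coordinate to a random neighbor in its corpus, leaving isolated words fixed. Call the resulting law $\tilde p_B$. On an edge $(u,v,A)$ with $B\subseteq A$,
$$\tilde p_B(\pi_B(v))\ge p_B(\pi_B(u))/\deg(u)^k.$$
Since $\mathbb E[\tilde p_B(X_B)/p_B(X_B)]\le1$, we have $\tilde p_B\le n^{\delta/2}p_B$ outside an expected $n^{1-\delta/2}$ concepts. Whp all degrees are at most $\log n$. Hence $r_v(B)\le r_u(B)+\delta$ on all but $o(n)$ edges, and likewise with $u,v$ exchanged. The family is almost consistent.

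**Step 5: the edge term.** We claim that
$$H(L\mid D_n)\ge\frac{\log n}{n}\,\mathbb E\sum_{(u,v,A)}r_u(A)-o(\log n).\tag8$$
The edges in $L$ can be generated by marking each edge of $U$ independently with probability $1/(n+1)$. Condition on their type sequence $A_1,\dots,A_d$. Let $u_1,\dots,u_d$ be their first endpoints, and put $Y=(\pi_{A_j}(u_j))_j$.

Call this conditional law $\mathbb P_1$. Let $\mathbb P_0$ be the unconditioned model with independent uniform $u_j$. The density $d\mathbb P_1/d\mathbb P_0$ is at most $C\prod_j\deg(u_j)$, where $C$ depends on the type sequence. It is therefore bounded in $L^2(\mathbb P_0)$. Consequently the relative entropy is $O(1)$, and
$$H_{\mathbb P_1}(Y\mid D_n)\ge\mathbb E_{\mathbb P_1}[-\log\mathbb P_0(Y\mid D_n)]-O(1).$$

Under $\mathbb P_0$, the logarithm of $\mathbb P_0(Y\mid D_n)/\prod_jp_{A_j}(Y_j)$ has mean $o(1)$ by (6). Its negative part has mean at most 1. It is thus bounded in probability under $\mathbb P_0$, and by the density bound also under $\mathbb P_1$. Since $-\log\mathbb P_0(Y\mid D_n)\ge0$ and the $r_u$ are bounded,
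$$H_{\mathbb P_1}(Y\mid D_n)\ge\Big(\mathbb E_{\mathbb P_1}\sum_jr_{u_j}(A_j)-o(1)\Big)\log n.$$
Sum over the type sequences with $d\le d_0$, weighted by their probabilities, and let $d_0\to\infty$. This proves (8).

By (8), (3) and Lemma 3(a), the $m$-th bracket in (7) is at least $(h-o(1))\log m$. Summing completes the proof. ∎

### 3.4 THE OPTIMAL ACCURACY

The next lemma turns small entropy into predictions.

**Lemma 5.** *Suppose $H(\Pi\mid Z)=o(n\log n)$, and fix $\delta>0$. For each value $\Pi'$, let $K(Z,\Pi')$ be a set of size at most $M(Z)$. Let items $z_1,\dots,z_m$ arrive in order, with $\mathbb Em=O(n)$. There are sets $\hat K_j$ of size at most $n^\delta M(Z)$, computed from $Z,z_1,\dots,z_{j-1}$, such that*
$$\mathbb E\,\#\{j:z_j\in K(Z,\Pi)\setminus\hat K_j\}=o(n).$$

*Proof.* Give $\Pi'$ the initial weight $\Pr(\Pi'\mid Z)$. Let $\hat K_j$ contain the items that lie in $K(Z,\Pi')$ for at least an $n^{-\delta}$ fraction of the current weight. The size bound follows by counting.

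When $z_j\notin\hat K_j$, multiply by $n^\delta$ the weight of every $\Pi'$ whose set contains $z_j$. The total weight at most doubles. So the number $N$ of missed items of $K(Z,\Pi)$ satisfies $\Pr(\Pi\mid Z)\,n^{\delta N}\le2^m$. Take logarithms and expectations. ∎

**Theorem 2.** *Fix all rates except $\theta_{12}$. For all but countably many $\theta_{12}>0$,*
$$\mathrm{acc}_n(n^\alpha)\to q_{12}\qquad\text{for every }0<\alpha<1.$$
*The same conclusion holds at all rates with $q_{12}=0$.*

*Proof.* By monotonicity, we may assume in the first case that $q_{12}$ is continuous in $\theta_{12}$ at the given value.

**Achievability.** Hold out seeds of type $\{1,2\}$ at a small rate $\eta$, and call the remaining data $Z$. Apply Lemma 3(c) and Theorem 1 to $Z$. Let $K(Z,\Pi)$ be the set of at most $n$ linked pairs in $S_1\times S_2$.

Feed the held-out seeds to Lemma 5 in random order. Each comes from a fresh uniform concept. So for uniform $j\le\eta n/2$, the set $\hat K_j$ misses $o(n)$ linked pairs in expectation. At most $n^{1-\delta}$ words have more than $n^{2\delta}$ partners in $\hat K_j$, and we discard them. Lists of size $n^{2\delta}$ thus achieve accuracy $q_{12}(\theta_{12}-\eta)-o(1)$. Let $\eta\to0$.

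**Converse.** Add seeds of type $\{1,2\}$ at rate $\eta$. Their multiset of first words is independent of $(D,\pi)$ and has entropy $O(n)$. The entropy of the data therefore grows by at most $O(n)+\eta\sum_xH(T^*_{12}(x)\mid D)$. Theorem 1 and Lemma 4(a) give
$$\frac1{n\log n}\sum_xH(T^*_{12}(x)\mid D)\ge1-q_{12}-o(1).$$

Suppose lists of size $n^\alpha$ have accuracy $\beta$. Take lists of size $n^\delta$ with accuracy $\beta_0\ge q_{12}-\delta$, using empty lists if $q_{12}=0$. Encode each translation in the short list if possible, otherwise in the long list, and otherwise in $S_2$. The left side is then at most
$$\delta+1-\beta_0-(1-\alpha)(\beta-\beta_0)+o(1).$$
Hence $\beta\le q_{12}+2\delta/(1-\alpha)+o(1)$. Let $\delta\to0$. ∎

**Vanilla, dual and multi-step learning.** In the *pairwise model*, every pair of languages has edge rate $c$ and seed rate $\theta$, and larger types are absent. Let $\kappa_k(x)$ be the probability that two given vertices are connected in $G(k,1-e^{-x})$. By Lemma 4(c), the accuracy $q=q_{12}$ satisfies
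$$q=\kappa_k(\theta+cq).$$
Parallel data alone give $1-e^{-\theta}$. Two corpora give the root of $q=1-e^{-\theta-cq}$. For $c,\theta>0$, a third language gives strictly more, because $\kappa_3>\kappa_2$.

## 4 EXTENSION: LEARNING WITHOUT PARALLEL DATA

We now set all $\theta_A=0$ and ask for a single guess per word.

**Theorem 3.** *If $q_{12}=0$, every translator is correct on $o(n)$ words whp. If $c_{12}>0$ and $q_{12}>0$ throughout a neighborhood of the edge rates, then a bijection computed from $D$ agrees with $T^*_{12}$ on $\Omega(n)$ words whp.*

*Proof.* The first claim follows from Theorem 2. For the second, we find the partner of an edge by testing which other edge makes it predictable.

**Step 1: predicting edges.** Give each edge of $G_1$ an independent uniform time in $[0,1]$, and call it *late* if the time exceeds $1-\eta$. Keep each edge of $G_2$ independently with probability $1-\eta$, and let $\xi$ be the vector of these indicators. Removing the late and the dropped edges gives data $Z$ from our model at nearby rates. Fix $\eta>0$ so that their value $q'$ of $q_{12}$ is positive.

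Take $\Pi$ and $\Lambda$ from Lemma 3(c) for $Z$. Let $K(Z,\Pi)$ be the pairs in $S_1$ that $\Pi$ maps to a kept edge of $G_2$. Feed the late edges to Lemma 5 in time order, with $\delta=1/2$.

Call an edge of type $\{1,2\}$ *split* if its first copy is late and its second is kept. By Poisson thinning, the split edges are independent of $\Lambda$. Put $m=c_{12}n/2$. Whp at least $\eta(1-\eta)(q'^2-o(1))m$ split edges have both ends in $\Lambda$. Their first copies lie in $K(Z,\Pi)$, so all but $o(n)$ of them are predicted on arrival.

**Step 2: influences.** For an edge $X$ of $G_1$, run this procedure on $D$ with $X$ removed. Let $f_X(\xi)$ be the probability, over the times, that $X$ lies in the predicted set at a uniform late time. For an edge $Y$ of $G_2$, define
$$I(X,Y)=\mathbb E[f_X\mid\xi_Y=1]-\mathbb E[f_X\mid\xi_Y=0].$$
This number is computable from $D$. The $\xi_Y$ are independent, so Bessel's inequality gives
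$$\eta(1-\eta)\sum_YI(X,Y)^2\le1.\tag9$$

For an edge $e$ of type $\{1,2\}$ with copies $X_e,Y_e$, write the two terms of $I(X_e,Y_e)$ as $a_e-a'_e$. Given $(U,\pi)$, the number $a_e$ is the probability that $X_e$ is predicted, conditional on $e$ being split. Step 1 therefore gives $\sum_ea_e\ge(q'^2-o(1))m$ whp.

The predictor in $a'_e$ sees neither copy of $e$. Its set has expected size $O(n^{3/2})$, so Mecke's formula gives $\mathbb E\sum_ea'_e=O(\sqrt n)$.

Since $a_e\le1$, whp $\Omega(n)$ of these edges have $I(X_e,Y_e)\ge q'^2/2$. By (9), each $X$ has $O(1)$ edges $Y$ with influence this large. Pairing their endpoints gives a list of $O(n)$ word pairs. Degrees have bounded second moment, so the list contains $\Omega(n)$ distinct true pairs.

**Step 3: selection.** Consider any list of $O(n)$ word tuples that contains $\Omega(n)$ true ones. Discard the tuples through words that occur more than $C$ times. This loses only $O(n/C)$ true tuples. Keep each remaining tuple with probability $1/2$, and remove kept tuples that intersect.

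Each true tuple survives with probability bounded below, and these events have bounded dependence. For large $C$, Chebyshev's inequality shows that $\Omega(n)$ true tuples survive whp. Extend the surviving tuples arbitrarily to bijections. ∎

### 4.1 THE SHARP THRESHOLD

Let each language keep each edge of a common $G(n,\lambda/n)$ independently with probability $s\in(0,1)$. The corresponding rates are $c_A=\lambda s^{|A|}(1-s)^{k-|A|}$.

With probability bounded below, our Poisson structure $U$ has no loops or repeated edges. On that event the data follow this model with $\lambda$ replaced by $\lambda+O(1/n)$, which changes their law by $o(1)$ in total variation. Statements that hold whp therefore transfer.

Let $\mu_0$ be the trivial fixed point, which links nothing. Define
$$\lambda_k(s)=\inf\{\lambda:\text{ some }\mu=F(\mu)\text{ has }\Phi(\mu)<\Phi(\mu_0)\}.$$

**Theorem 4.** *Let $k\ge2$ and $0<s<1$.*

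*(a) If $\lambda<\lambda_k(s)$, every translator between two languages is correct on $o(n)$ words whp.*

*(b) If $\lambda>\lambda_k(s)$, one can compute bijections $T_{12},\dots,T_{1k}$ that are simultaneously correct on $\Omega(n)$ words whp.*

*(c) We have $\lambda_2(s)=1/s^2$. For $k\ge3$,*
$$\frac1{s\,(1-(1-s)^{k-1})}<\lambda_k(s)<\frac1{s^2}.$$

*(d) As $s\to0$,*
$$s^2\lambda_k(s)\to c_k^*=\inf_{x>0}\frac{x^2}{2\int_0^x\kappa_k(y)\,dy}\le\frac4k .$$

*Proof.* Put $g=\Phi(\mu_0)-h=\frac12\sum_Ac_A|A|-h$. An edge of type $A$ raises $\mathrm{OPT}$ by at most $|A|$. So $g\ge0$ is continuous and nondecreasing in every edge rate.

**Part (a).** If some $q_{ij}>0$, Lemma 4(b) gives $g>0$ at every larger $\lambda$. Hence all $q_{ij}$ vanish below $\lambda_k$, and Theorem 3 applies.

**Part (b).** At any $\lambda'\in(\lambda_k,\lambda)$ the minimizers are nontrivial, so by symmetry all $q_{ij}>0$. By monotonicity, this holds in a neighborhood of the rates at $\lambda$.

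Delete each copy of each edge independently with a small probability, and apply Theorem 3 to the rest. This gives bijections $T'_{1j}$, correct on sets $V_j$ of $\Omega(n)$ concepts. The edges of type $[k]$ whose copies were all deleted form an independent Poisson process. Whp, therefore, $\Omega(n)$ concepts have such an edge into every $V_j$.

List the tuples $(x_1,\dots,x_k)$ for which each $x_j$, $j\ge2$, is adjacent to $T'_{1j}(y_j)$ for some neighbor $y_j$ of $x_1$. Use only words of degree at most $C$. The list has size $O(n)$, and for large $C$ it contains $\Omega(n)$ true tuples. Apply the selection step of Theorem 3.

**The pairwise model.** Singleton rates affect neither $F$ nor $g$. In the pairwise model with $\theta=0$, symmetric fixed points correspond to solutions of $x=c\kappa_k(x)$, with $q=x/c$. A new edge lowers the number of components exactly when its ends are not connected. Hence $k-\mathbb E\,b(P)=\binom k2\int_0^x(1-\kappa_k)$, and (1) gives
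$$\Phi(\mu_0)-\Phi(\mu)=\binom k2\Big(\int_0^x\kappa_k(y)\,dy-\frac{x^2}{2c}\Big).$$
These solutions $x$ are exactly the critical points of the right side. By Lemma 4(c), $g$ is its maximum over $x\ge0$. Thus $g>0$ if and only if $c>c_k^*$. Since $c_2^*=1$, we get $\lambda_2(s)=1/s^2$.

**Part (c), lower bound.** The join $J$ can link $i,j$ only if one incoming partition links them or at least two are nontrivial. For a fixed point with $x=\max_{i\ne j}\mu(i\sim j)$, this gives
$$x\le\lambda s^2x+Cx^2,\tag{10}$$
where $C$ depends only on $k$ and a bound on $\sum_{|A|\ge2}c_A$.

Let $\lambda_0$ be the claimed lower bound. At $\lambda_0$ we have $\sum_{A\ni i,\,|A|\ge2}c_A=1$. The probability $y$ that $i$ is not a singleton then satisfies $y\le1-e^{-y}$, so $\mu_0$ is the only fixed point.

For $k\ge3$ we have $\lambda_0s^2<1$. By (10), nontrivial fixed points stay away from $\mu_0$ when $\lambda$ is near $\lambda_0$. By compactness, there are none for $\lambda$ slightly above $\lambda_0$. Hence $\lambda_k>\lambda_0$.

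**Part (c), upper bound.** Extra languages can be ignored, so (a) and (b) give $\lambda_k\le\lambda_3$. By continuity, it suffices to prove $g>0$ for $k=3$ and $\lambda=1/s^2$. Pairs then have rate $1-s$, and the triple has rate $s$.

For symmetric $\mu$, put $q=\mu(1\sim2)$ and $z=\mu(1\sim2\sim3)$. The join receives each single link at rate $q-sz$ and the one-block partition at rate $sz$. With $p=1-e^{-(q-sz)}$, the parameters of $F(\mu)$ are
$$\hat q=1-e^{-q}(1-p^2),\qquad\hat z=1-e^{-sz}(1-3p^2+2p^3).$$
On three points, $b(P\vee P')+b(P\wedge P')=b(P)+b(P')$ and $3-\mathbb E\,b(P)=3q-z$. At a fixed point, $\Phi(\mu_0)-\Phi(\mu)$ therefore equals
$$\Psi(q,z)=3q-\tfrac32q^2-sz+\tfrac s2z^2-(3\hat q-\hat z).$$
Differentiation gives
$$\partial_q\Psi=3(\hat q-q),\qquad\partial_z\Psi=s(z-\hat z),\qquad\partial_z\hat z=se^{-sz}(1-p)^2(1-4p)\le s.$$

For $q>0$, the function $z-\hat z$ is strictly increasing on $[0,q/s]$ and changes sign there. So it has a unique zero $z(q)$, which depends smoothly on $q$. From $\hat z\le sz+3q^2$ we get $z(q)=O(q^2)$.

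Along this curve $\hat q-q=q^2/2+O(q^3)$, which is positive near $0$. At $q=1$ it is negative. Its first positive zero gives a fixed point, where $\Psi=3\int(\hat q-q)\,dq>0$.

**Part (d).** The case $k=2$ is settled, so let $k\ge3$. Since $\kappa_k(y)\ge\kappa_3(y)=y+y^2/2+O(y^3)$, we have $c_k^*<1$.

Fix $c=\lambda s^2$ and let $s\to0$. The rates with $|A|\ge2$ converge to those of the pairwise model. If $c>c_k^*$, continuity gives $g>0$ for small $s$. If $c<c_k^*$, Lemma 4(b) shows that all $q_{ij}$ vanish in the pairwise model. Semicontinuity and (10) then force them to vanish for small $s$, so $g=0$.

Finally, $k-\mathbb E\,b(P)\le k-1$ gives $\int_0^x\kappa_k\ge x-2/k$. Taking $x=4/k$ proves $c_k^*\le4/k$. ∎

**Why the conjecture fails.** The conjectured value is the threshold for aligning one language when the other $k-1$ are already aligned with each other. Aligning those languages also consumes information, and the term $k-\mathbb E\,b(P)$ in (1) accounts for it.

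**The role of the number of languages.** For small $s$, the overlap needed between two corpora falls at least as fast as $4/k$. Table 2 evaluates the formula in Theorem 4(d) numerically.

*Table 2: Critical value of $\lambda s^2$ as $s\to0$*

| Number of languages | 2 | 3 | 4 |
|---|---|---|---|
| Conjectured | 1 | 0.500 | 0.333 |
| Theorem 4 | 1 | 0.964 | 0.827 |

## 5 CONCLUSIONS

In this model, the cheapest cycle-consistent partial dictionary governs what the data reveal. It yields the optimal list accuracy and the sharp threshold for partial alignment, and it shows that a third language strictly lowers the threshold at every correlation.

The results are information-theoretic. The decoders are not efficient, and we make no claim about gradient training of neural translators. For single guesses we determine when the accuracy is positive, away from the threshold itself, but not its exact value.
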